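\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\def\R{\mathbf R}
\def\C{\mathcal C}
\def\X{\mathcal X}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title[Hidden convexity for the ignition model]{On hidden convexity and nowhere bounded states in the optimal control of the ignition model in dimension three and higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the quadratic tracking problem for the solid fuel ignition law $-\Delta u=\kappa e^u+v$, with states in $H^1_0(\Omega)$, on a smooth bounded domain of $\R^N$, $N\ge3$. The law is either imposed exactly or penalized through its $H^{-1}$ defect, as proposed by Pedregal. In both cases we prove that the closure of the feasible set, with state and control measured in $L^2$, is the convex set of supersolutions. Every one of these problems therefore has the value of an explicit convex problem, and all of its minimizing sequences have the same limit. The proof constructs exact finite-energy solutions close to any regular supersolution. In particular, for every $\kappa$ below the extremal value, the Gelfand problem has uncountably many solutions in $H^1_0(\Omega)$ that are unbounded in every ball. For such $\kappa$, on star-shaped domains and for an open set of targets, the limit of the penalized values is strictly smaller than the infimum over exact states that are bounded above. The convexification of the exact law does not occur in the plane.
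\end{abstract}
\maketitle

\section{Introduction}
A state law can enter an optimal control problem in two ways. It can be imposed exactly, or its residual can be added to the cost with a large weight. Pedregal \cite{ped} proposed to measure the residual in $H^{-1}$ through an auxiliary function, the defect, so that state and control become independent unknowns. For semilinear elliptic laws of limited polynomial growth, he treated existence under a sign condition, and convergence for large weights under monotonicity.

Independent unknowns are most attractive when the law is not monotone, because there may then be no control-to-state map at all. In that situation two questions come first:
\begin{enumerate}
\item which pairs of state and control can be approximated with a small defect, or with no defect;
\item which problem is actually being solved, for a finite weight and in the limit.
\end{enumerate}
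We answer both, in dimension $N\ge3$, for a standard example of such a law, the steady solid fuel ignition model
\begin{equation}\label{law}
-\Delta u=\kappa e^u+v\hbox{ in }\Omega,\quad u=0\hbox{ on }\partial\Omega.
\end{equation}
Here $\Omega\subset\R^N$ is a smooth bounded domain and $\kappa>0$. Given $\overline u\in L^2(\Omega)$ and $\mu,\lambda>0$, the model problem is
\begin{equation}\label{problem}
\hbox{Minimize in }(u,v,w):\quad I_\lambda[u,v,w]=\int_\Omega\left(\frac12|u-\overline u|^2+\frac\mu2|v|^2+\frac\lambda2|\nabla w|^2\right)dx
\end{equation}
under
\begin{gather}
(u,v,w)\in H^1_0(\Omega)\times L^2(\Omega)\times H^1_0(\Omega),\quad e^u\in L^1(\Omega),\nonumber\\
-\Delta(u+w)=\kappa e^u+v\hbox{ in }\mathcal D'(\Omega).\label{defect}
\end{gather}
We call such triples \emph{feasible}, and write $m_\lambda$ for the infimum. The value $\lambda=\infty$ stands for the exact problem, in which $w=0$ and the last term of the cost is absent.

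Our answer is that, for $N\ge3$ and every $\lambda\in(0,\infty]$, only one half of the state law survives. With $u$ and $v$ measured in $L^2(\Omega)$, the closure of the feasible set is described by
$$
-\Delta(u+w)\ge\kappa e^u+v\hbox{ in }\Omega,\quad u\ge0\hbox{ on }\partial\Omega
$$
(Theorem \ref{closure}). This set is convex. Hence \eqref{problem} has the value of a strictly convex problem, whose solution attracts every minimizing sequence (Theorem \ref{existence}). In physical terms, any additional heat source can be imitated, at no cost, by a cloud of thin burning rings.

The main step is a result on the equation itself. Every regular supersolution is an $L^2$-limit of exact solutions of finite energy, and these are unbounded wherever the supersolution is strict (Theorem \ref{main}). It applies to every non-decreasing $C^1$ non-linearity whose derivative is asymptotic to $\kappa e^t$. It has two consequences that involve no optimization, both for $N\ge3$:
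\begin{enumerate}
\item for every $\kappa$ below the extremal value $\kappa^*$, the Gelfand problem $-\Delta u=\kappa e^u$ has uncountably many solutions in $H^1_0(\Omega)$ that are essentially unbounded in every ball (Corollary \ref{gelfand});
\item the solutions of $-\Delta u=\sinh u$ in $H^1_0(\Omega)$ are dense in $L^2(\Omega)$ (Corollary \ref{sinh}).
\end{enumerate}

We will deal in turn with the state law, with existence and optimality, with an upper bound on the state, and with the limit $\lambda\to\infty$. For finite $\lambda$ it makes no difference to admit only smooth states. For $\lambda=\infty$ it can: on star-shaped domains, for $\kappa<\kappa^*$ and an open set of targets, there is a Lavrentiev gap, and the regularization converges to the lower value (Theorem \ref{limit}). A solution of the classical optimality system, with state bounded above, is recovered by the regularization if and only if its control is non-positive (Theorems \ref{optimality} and \ref{limit}). In the plane, a vanishing defect preserves the equation inside $\Omega$ (Proposition \ref{plane}), so the restriction on the dimension is needed.

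Control problems without a control-to-state map, and their treatment by penalization, go back to Lions \cite{lions}. For the ignition model see \cite{borzi}. The regularity theory for weak solutions of $-\Delta u=e^u$ in higher dimensions relies on additional hypotheses, such as stability \cite{wang} or stationarity \cite{fu}. Besides the explicit singular solution $-2\log|x|$ in the unit ball, for $\kappa=2(N-2)$, solutions with an isolated singularity were constructed in \cite{rebai}. For the equation $-\Delta u=u^p$, with $p$ equal to or slightly larger than $N/(N-2)$, solutions with arbitrary closed singular sets were obtained by Pacard \cite{pacard} and by Chen and Lin \cite{chenlin}. These are the closest results to Corollary \ref{gelfand} that we know of for scalar equations, but those solutions have infinite energy. In finite energy, the model is Rivi\`ere's theorem on everywhere discontinuous harmonic maps \cite{riviere}; we are not aware of an earlier counterpart for the Gelfand equation. Two dimensions are far more rigid: see \cite{brezismerle} for exact solutions, and \cite{mmm} for quantization under a vanishing $H^{-1}$ error on closed surfaces.

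Several of our tools are borrowed. Removing the slack of an inequality in infinitely many steps is the scheme of Nash \cite{nash}. Rotating a planar Liouville bubble to concentrate in codimension two appears in \cite{wyz}. The ratio between the size of our rings and their spacing is the critical one of Cioranescu and Murat \cite{cm}. The concave truncation in Section \ref{control} comes from \cite{bcmr}.

\section{Main results for the state law}\label{statelaw}
In this section we assume that:
\begin{enumerate}
\item $N\ge3$, and $\Omega\subset\R^N$ is a bounded domain with smooth boundary;
\item $g\in C^1(\R)$ is non-decreasing, and $e^{-t}g'(t)\to\kappa\in(0,\infty)$ as $t\to+\infty$;
\item $\gamma\in(0,1]$ is fixed, and $\|\cdot\|_\gamma$ is the norm of the H\"older space $C^{0,\gamma}(\overline\Omega)$, the sum of the supremum and the H\"older seminorm.
\end{enumerate}
Suppose that $u$ is a supersolution with slack $\nu\ge0$. If we add to $u$ a compactly supported function $\varphi\ge0$, the slack becomes
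$$
\nu-\Delta\varphi-[g(u+\varphi)-g(u)].
$$
We want this function to stay non-negative and to lose almost all of its integral. To end up with finite energy, we also need polynomial bounds on $e^\varphi$ whose exponent does not depend on the fraction of the integral that is left.

\subsection{A burning ring}
Let $B$ be the open unit ball of $\R^N$.

\begin{lemma}\label{ring}
Given $\theta\in(0,1)$ and $\Lambda,L\ge1$, there is $c\in(0,1)$ with the following property. If $0<\sigma\le c$ and $0<a\le c\sqrt\sigma$, there are a non-negative $\varphi\in C_c^\infty(B)$ and a compact set $E\subset\{\varphi\ge L\}$ such that
\begin{gather}
\Delta\varphi+a(e^\varphi-1)\le\sigma\hbox{ in }E,\qquad
\Delta\varphi+\Lambda a(e^\varphi-1)\le\sigma\hbox{ in }B\setminus E,\label{r1}\\
\int_Ea(e^\varphi-1)\,dx\ge(1-\theta)\sigma|B|,\label{r2}\\
a^{-1}\le\max e^\varphi\le(a\sigma)^{-30},\qquad\|\varphi\|_{C^3}\le(a\sigma)^{-30}.\label{r3}
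\end{gather}
\end{lemma}

\begin{proof}
Since $\theta$ is arbitrary, it suffices to obtain \eqref{r2} with $1-C_N\theta$ in place of $1-\theta$, where $C_N$ depends only on $N$. Constants $C$ below may depend on $N,\theta,\Lambda,L$, but not on $a$ or $\sigma$. We write $\Gamma(x)=c_N|x|^{2-N}$ for the fundamental solution of $-\Delta$, so that $1/c_N=N(N-2)|B|$.

\emph{Step 1. A ring of radius one.} For $\xi=(\xi',\xi_N)\in\R^{N-1}\times\R$ put
$$
X=(|\xi'|-1,\xi_N)\in\R^2,\qquad s=s(\xi)=|X|.
$$
Thus $s$ is the distance to a sphere of codimension two. For $0<\delta\le1/8$, the function $V_\delta=-2\log(\delta^2+s^2)$ solves $-\Delta_XV_\delta=8\delta^2e^{V_\delta}$. Take a smooth cut-off $0\le\zeta\le1$ with $\zeta(s)=1$ for $s\le1/4$ and $\zeta(s)=0$ for $s\ge1/2$, and set
$$
b_\delta=8\delta^2\zeta(s)e^{V_\delta}\in C_c^\infty(\R^N),\qquad U_\delta=\Gamma*b_\delta.
$$
As $\delta\to0$, the integral of $b_\delta$ tends to $m=8\pi|S^{N-2}|$, and so does its integral over $\{s\le s_0\}$ for every fixed $s_0>0$.

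By symmetry, $Z_\delta=U_\delta-V_\delta$ is a function of $X$. In the disc $|X|<1/4$ it solves
$$
\Delta_XZ_\delta+\frac{N-2}{1+X_1}\partial_1Z_\delta=-\frac{N-2}{1+X_1}\partial_1V_\delta.
$$
Since $|\nabla V_\delta|\le4/|X|$, the right-hand side is bounded in $L^{3/2}$ of the disc, uniformly in $\delta$. Also $Z_\delta$ is bounded in $L^1$ of the disc, because $b_\delta$ is bounded in $L^1(\R^N)$. Interior estimates in the plane bound $Z_\delta$ in $W^{2,3/2}$, and hence in $C^{0,2/3}$, on $|X|\le1/8$.

Let $z_\delta$ be the value of $Z_\delta$ at $X=0$. It is bounded and continuous in $\delta$. We can fix $s_0\in(0,1/8]$ so that, for all $\delta\le s_0$,
\begin{equation}\label{core}
|Z_\delta-z_\delta|\le\theta\quad\hbox{and}\quad U_\delta\ge L+1\quad\hbox{in }\{s\le s_0\}.
\end{equation}
Put $W(\xi)=(1+|\xi|^2)^{(2-N)/2}$ and $P=U_\delta+\theta W$. Then
\begin{equation}\label{lapP}
-\Delta P=b_\delta+\theta N(N-2)(1+|\xi|^2)^{-2}W.
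\end{equation}
The functions $b_\delta$ have bounded integrals, are supported in a fixed ball, and are uniformly bounded in $\{s\ge s_0/2\}$. Therefore
\begin{equation}\label{far}
P\le CW\quad\hbox{and}\quad e^P-1\le CW\quad\hbox{in }\{s\ge s_0\}.
\end{equation}

\emph{Step 2. Scaling and truncation.} Define $\tau$, $R$ and $\delta$, in this order, by
$$
(1+\theta)^3N(N-2)\tau=\sigma,\qquad(c_Nm+\theta)R^{N-2}=\tau,\qquad8\delta^2e^{-z_\delta-2\theta}=aR^2.
$$
For small $c$ the last equation has a solution $\delta\le s_0$, which is comparable to $R\sqrt a$. All three parameters tend to zero with $c$. Consider
$$
q(x)=\frac{P(x/R)}\tau=\frac1{c_Nm+\theta}\left(\int\Gamma(x-R\xi)b_\delta(\xi)\,d\xi+\theta(R^2+|x|^2)^{\frac{2-N}2}\right).
$$
As $c\to0$, $q$ converges to $|x|^{2-N}$ in $C^1(\{|x|\ge r\})$ for every $r>0$, uniformly in the admissible $a$ and $\sigma$.

Let $k=(2N-2)/(N-2)$. Since $\int_1^\infty t^{-k}dt=(N-2)/N$, there are numbers $1<t_1<t_2$ and a smooth convex function $\Psi$, depending only on $N$ and $\theta$, with
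$$
\Psi=0\hbox{ on }(-\infty,t_1],\qquad\Psi'=1\hbox{ on }[t_2,\infty),\qquad\Psi''(t)\le(1+\theta)\frac N{N-2}t^{-k}\hbox{ for }t>0.
$$
We take
$$
\varphi=\tau\Psi(q),\qquad E=\{x:s(x/R)\le s_0\}.
$$
For small $c$, we have $\varphi\in C_c^\infty(B)$. Writing $\xi=x/R$ from now on,
\begin{gather}
P(\xi)-t_2\tau\le\varphi(x)\le P(\xi),\label{compare}\\
\Delta\varphi=\Psi'(q)R^{-2}(\Delta P)(\xi)+\tau\Psi''(q)|\nabla q|^2.\label{lapphi}
\end{gather}
In particular $\varphi\ge L$ in $E$ for small $c$.

The last term in the formula for $q$ shows that there is $r_0=r_0(N,\theta)\in(0,1)$ such that $q>t_2$ for $|x|\le r_0$, if $c$ is small. Thus
\begin{equation}\label{inner}
\Delta\varphi=R^{-2}(\Delta P)(\xi)\quad\hbox{for }|x|\le r_0.
\end{equation}
For $r_0\le|x|\le1$, the convergence of $q$ gives $|\nabla q|^2\le(1+\theta)(N-2)^2q^k$. As $\Delta P\le0$, \eqref{lapphi} yields
\begin{equation}\label{outer}
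\Delta\varphi\le(1+\theta)^2N(N-2)\tau=\frac\sigma{1+\theta}\quad\hbox{in }B.
\end{equation}

\emph{Step 3. The differential inequalities.} We may assume $2R\le R^{1/2}\le r_0$. In $E$,
$$
aR^2e^P=b_\delta\exp(Z_\delta-z_\delta+\theta W-2\theta),
$$
so that, by \eqref{core},
\begin{equation}\label{match}
e^{-3\theta}b_\delta\le aR^2e^P\le b_\delta.
\end{equation}
Together with \eqref{lapP}, \eqref{compare} and \eqref{inner}, this gives $\Delta\varphi+ae^\varphi\le0$ in $E$.

Outside $E$ we have $\Lambda a(e^\varphi-1)\le CaW(\xi)$, by \eqref{far}. If $|x|\le R^{1/2}$, then $(1+|\xi|^2)^{-2}\ge R^2/4$, and \eqref{lapP}, \eqref{inner} give $\Delta\varphi\le-\theta W(\xi)/4$. The sum of both terms is then negative for small $c$. If $|x|\ge R^{1/2}$, then $W(\xi)\le R^{(N-2)/2}\le C\sqrt\sigma$, and so
$$
\Lambda a(e^\varphi-1)\le Cc\,\sigma\le\frac{\theta\sigma}{1+\theta}.
$$
With \eqref{outer}, this completes the proof of \eqref{r1}.

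\emph{Step 4. Mass and size.} By \eqref{compare} and \eqref{match}, for small $c$,
$$
\int_Ea(e^\varphi-1)\,dx\ge R^{N-2}\left(e^{-3\theta-t_2\tau}\int_{\{s\le s_0\}}b_\delta\,d\xi-CaR^2\right)\ge e^{-4\theta}mR^{N-2}.
$$
Moreover
$$
mR^{N-2}=\frac{c_Nm}{c_Nm+\theta}\,\frac{\sigma|B|}{(1+\theta)^3},
$$
and \eqref{r2} follows with the factor $1-C_N\theta$.

Where $s(\xi)=0$ we have $aR^2e^\varphi\ge8e^{-3\theta-t_2\tau}\delta^{-2}\ge1$, so $\max e^\varphi\ge1/a$. On the other hand $e^\varphi\le C\delta^{-4}$ everywhere. Each of $\tau$, $R$, $\delta$ is at least $a\sigma/C$, and $\|P\|_{C^3}\le C(1+\|b_\delta\|_{C^3})\le C\delta^{-5}$. Hence
$$
\|q\|_{C^3}\le C(a\sigma)^{-9},\qquad\|\varphi\|_{C^3}\le C(a\sigma)^{-27}.
$$
A last reduction of $c$ absorbs the constants and gives \eqref{r3}.
\end{proof}

\subsection{Reduction of the slack}
We now fill the domain with rings.

\begin{lemma}\label{step}
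There are $\beta\ge2$, depending only on $N$ and $\gamma$, and $C_\Omega$, depending only on $\Omega$, with the following property. Given $t_0\in\R$ and $\theta\in(0,1)$, there is $K_*$ such that, whenever $K\ge K_*$ and
$$
u\ge t_0,\qquad\nu\ge0,\qquad\|\kappa e^u\|_\gamma\le K,\qquad\|\nu\|_\gamma\le K,
$$
there is a non-negative $\varphi\in C_c^\infty(\Omega)$ for which the functions
$$
\hat u=u+\varphi,\qquad\hat\nu=\nu-\Delta\varphi-[g(\hat u)-g(u)]
$$
have these properties:
\begin{enumerate}
\item $\varphi$ is supported in a finite union of disjoint balls, of radii at most $1/(2K)$, contained in $\Omega\cap\{\nu>0\}$; in each of them $\hat\nu>0$ and $\max\varphi\ge\log K$;
\item $\int_\Omega\hat\nu\,dx\le\theta\int_\Omega\nu\,dx+C_\Omega/K$;
\item $\|\kappa e^{\hat u}\|_\gamma\le K^\beta$ and $\|\hat\nu\|_\gamma\le K^\beta$;
\item $\|\nabla\varphi\|_{L^2}^2\le\beta\log K\int_\Omega\nu\,dx$ and $\|\varphi\|_{L^2}\le K^{-1}\|\nabla\varphi\|_{L^2}$.
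\end{enumerate}
\end{lemma}

\begin{proof}
Put $\eta=\theta/5$. The hypothesis on $g$ gives $\Lambda\ge1$ with $0\le g'(t)\le\Lambda\kappa e^t$ for $t\ge t_0$. By integration, it also gives $L\ge1$ such that, for all $t\ge t_0$,
\begin{equation}\label{increment}
\frac{g(t+h)-g(t)}{\kappa e^t(e^h-1)}\in
\begin{cases}
[0,\Lambda]&\hbox{if }h>0,\\
[1-\eta,1+\eta]&\hbox{if }h\ge L.
\end{cases}
\end{equation}
We will use Lemma \ref{ring} with the parameters $\eta,\Lambda,L$. Fix a finite family of disjoint balls in the unit cube that fills at least a fraction $1-\eta$ of it. Take $K_*$ so large that $\kappa e^{t_0}\ge1/K_*$ and $1/K_*\le\eta$; it will be enlarged below.

Divide $\R^N$ into a grid of closed cubes of diameter $\ell=K^{-3/\gamma}$. On a cube contained in $\Omega$, both $\kappa e^u$ and $\nu$ oscillate by at most $K^{-2}$. Call a cube $Q$ \emph{good} if $Q\subset\Omega$ and $\min_Q\nu\ge2/K$. On the other cubes contained in $\Omega$ we have $\nu\le3/K$, and the cubes that meet $\partial\Omega$ have total volume $O(\ell)$. So the integral of $\nu$ outside the good cubes is $O(1/K)$, with a constant depending only on $\Omega$.

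For a good cube put
$$
a_Q=(1+\eta)\max_Q\kappa e^u\in[1/K,2K],\qquad\sigma_Q=\min_Q\nu-1/K\in[1/K,K],
$$
and place in $Q$ a scaled copy of the fixed family of balls. For large $K_*$, their radii satisfy $\ell/K\le r\le\ell\le K^{-3}$. For such a ball $B_r(x_0)$, the numbers $a=a_Qr^2$ and $\sigma=\sigma_Qr^2$ satisfy
$$
\sigma\le K^{-5},\qquad a/\sqrt\sigma\le2K^{-3/2}.
$$
Lemma \ref{ring} therefore applies if $K_*$ is large. We transplant its function and its set $E$ to $B_r(x_0)$ by translation and dilation, and let $\varphi$ be the sum of all the functions so obtained.

Write $D=g(\hat u)-g(u)\ge0$. By \eqref{increment} and \eqref{r1}, in each ball of $Q$,
\begin{equation}\label{below}
\Delta\varphi+D\le\sigma_Q\le\nu-1/K.
\end{equation}
Also $\max e^\varphi\ge1/a\ge K$ in each ball. This proves (1).

On $Q$ we have $\kappa e^u\ge(1-1/K)\max_Q\kappa e^u\ge(1-\eta)^2a_Q$. Hence $D\ge(1-\eta)^3a_Q(e^\varphi-1)$ on the sets $E$, and \eqref{r2} gives
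$$
\int_QD\,dx\ge(1-\eta)^5\sigma_Q|Q|\ge(1-\theta)\int_Q\nu\,dx-\frac{2|Q|}K.
$$
Since $\int_\Omega\Delta\varphi\,dx=0$, summation over the good cubes proves (2).

Next, $a\sigma\ge K^{-2}r^4$ and $r\ge K^{-1-3/\gamma}$. By \eqref{r3}, both $\max e^\varphi$ and $\|\varphi\|_{C^3(\R^N)}$ are bounded by a power of $K$ whose exponent depends only on $\gamma$. On $[t_0,\infty)$, $g(t)$ is a $\Lambda$-Lipschitz function of $\kappa e^t$, so that
$$
\|D\|_\gamma\le2\Lambda\left(\|\kappa e^{\hat u}\|_\gamma+\|\kappa e^u\|_\gamma\right),\qquad\|\kappa e^{\hat u}\|_\gamma\le K\|e^\varphi\|_\gamma.
$$
Constant factors are absorbed into one more power of $K$ by enlarging $K_*$. We obtain (3), and also $\max\varphi\le\beta\log K$, with $\beta$ independent of $\theta$ and $t_0$.

Finally, \eqref{below} gives $(\Delta\varphi)^+\le\nu$, and the positive and negative parts of $\Delta\varphi$ have the same integral. Thus
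$$
\int_\Omega|\nabla\varphi|^2dx=-\int_\Omega\varphi\Delta\varphi\,dx\le\max\varphi\int_\Omega\nu\,dx.
$$
This and Poincar\'e's inequality in each ball prove (4).
\end{proof}

\subsection{Exact solutions of finite energy}
Because $\beta$ does not depend on $\theta$, we can make the slack decay faster than the heights of the rings grow.

\begin{theorem}\label{main}
Under the assumptions of this section, let $u_0\in H^1_0(\Omega)\cap C^{0,\gamma}(\overline\Omega)$, and let $\nu\in C^{0,\gamma}(\overline\Omega)$ be non-negative. For every $\epsilon>0$ there is $u\in H^1_0(\Omega)$, with $g(u)\in L^1(\Omega)$, such that
\begin{equation}\label{exact}
\Delta u+g(u)=\Delta u_0+g(u_0)+\nu\hbox{ in }\mathcal D'(\Omega),\qquad\|u-u_0\|_{L^2(\Omega)}<\epsilon.
\end{equation}
In addition:
\begin{enumerate}
\item $u\ge u_0$ a.e., with equality a.e. in $\{\nu=0\}$;
\item $\int_\Omega g(u)\,dx=\int_\Omega(g(u_0)+\nu)\,dx$;
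\item $u$ is essentially unbounded in every ball contained in $\Omega\cap\{\nu>0\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $t_0=\min u_0$ and $\theta=1/(4\beta)$. Let $K\ge K_*$ be larger than $\|\kappa e^{u_0}\|_\gamma$ and $\|\nu\|_\gamma$, and put $K_j=K^{\beta^j}$. If $K$ is large,
$$
C_\Omega/K_j\le\theta(2\beta)^{-j}\quad\hbox{for all }j\ge0.
$$
Start from $(u_0,\nu_0)=(u_0,\nu)$ and apply Lemma \ref{step} with the constants $K_0,K_1,\dots$ This produces $\varphi_j$, $u_{j+1}=u_j+\varphi_j$ and $\nu_{j+1}\ge0$, with $\{\nu_j>0\}=\{\nu>0\}$ and
\begin{equation}\label{invariant}
\Delta u_j+g(u_j)+\nu_j=\Delta u_0+g(u_0)+\nu.
\end{equation}
The numbers $n_j=\int_\Omega\nu_j\,dx$ satisfy $n_{j+1}\le\theta n_j+\theta(2\beta)^{-j}$. By induction, $n_j\le(n_0+1)(2\beta)^{-j}$. Consequently
$$
\|\nabla\varphi_j\|^2_{L^2}\le\beta^{j+1}n_j\log K\le\beta(n_0+1)2^{-j}\log K.
$$
So $u_j$ converges in $H^1_0(\Omega)$, and increasingly a.e., to a function $u$ that satisfies (1). Moreover
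$$
\|u-u_0\|_{L^2}\le\frac1K\sum_j\|\nabla\varphi_j\|_{L^2}\le C\frac{\sqrt{\log K}}K,
$$
with $C$ independent of $K$. This is less than $\epsilon$ for large $K$.

The $\varphi_j$ have compact support, so \eqref{invariant} gives
$$
\int_\Omega g(u_j)\,dx=\int_\Omega g(u_0)\,dx+n_0-n_j.
$$
By monotone convergence, $g(u_j)\to g(u)$ in $L^1(\Omega)$ and (2) holds. As $\nu_j\to0$ in $L^1(\Omega)$, the limit of \eqref{invariant} is the equation in \eqref{exact}.

For (3), take a ball $B'\subset\Omega\cap\{\nu>0\}$, and let $B''$ be the concentric ball of half the radius. For infinitely many $j$, one of the balls that carry $\varphi_j$ meets $B''$. Otherwise $\nu_j$ would eventually be a fixed positive function on $B''$, whereas $n_j\to0$. For large $j$ such a ball lies in $B'$. Since $u\ge t_0+\varphi_j$, the essential supremum of $u$ in $B'$ is at least $t_0+\log K_j$ for infinitely many $j$.
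\end{proof}

Let $\kappa^*\in(0,\infty)$ be the extremal value of the Gelfand problem
\begin{equation}\label{gel}
-\Delta u=\kappa e^u\hbox{ in }\Omega,\quad u=0\hbox{ on }\partial\Omega.
\end{equation}
For $0<\kappa<\kappa^*$ there is a minimal solution $u_\kappa$, which is smooth and increases with $\kappa$. There is no weak solution for $\kappa>\kappa^*$ \cite{bcmr}, and exactly one for $\kappa=\kappa^*$ \cite{martel}. The range of $\kappa$ in the next statement is therefore the largest possible.

\begin{corollary}\label{gelfand}
If $N\ge3$ and $0<\kappa<\kappa^*$, problem \eqref{gel} has uncountably many distributional solutions $u\in H^1_0(\Omega)$, with $e^u\in L^1(\Omega)$, that are essentially unbounded in every ball of $\Omega$.
\end{corollary}

\begin{proof}
For $\kappa'\in(\kappa,\kappa^*)$, apply Theorem \ref{main} with $g(t)=\kappa e^t$, $u_0=u_{\kappa'}$ and $\nu=(\kappa'-\kappa)e^{u_0}$. The resulting solution satisfies $\kappa\int_\Omega e^u\,dx=\kappa'\int_\Omega e^{u_{\kappa'}}dx$, and the right-hand side is strictly increasing in $\kappa'$.
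\end{proof}

For an odd non-linearity we can use rings of both signs.

\begin{corollary}\label{sinh}
If $N\ge3$ and $v\in C^{0,\gamma}(\overline\Omega)$, the functions $u\in H^1_0(\Omega)$ with $\sinh u\in L^1(\Omega)$ and $-\Delta u=\sinh u+v$ in $\mathcal D'(\Omega)$ are dense in $L^2(\Omega)$.
\end{corollary}

\begin{proof}
Given $u_0\in C_c^\infty(\Omega)$, put $\nu=-\Delta u_0-\sinh u_0-v$. Apply Theorem \ref{main} to the pairs $(u_0,\nu^+)$ and $(-u_0,\nu^-)$, and call the results $u_1$ and $-u_2$. At almost every point, one of $u_1-u_0$ and $u_2-u_0$ vanishes. Hence $u=u_1+u_2-u_0$ satisfies $\sinh u=\sinh u_1+\sinh u_2-\sinh u_0$, and so
$$
\Delta u+\sinh u=\Delta u_0+\sinh u_0+\nu^+-\nu^-=-v,\qquad\|u-u_0\|_{L^2}<2\epsilon.\qedhere
$$
\end{proof}

\section{The unconstrained control problem}\label{control}
We return to \eqref{problem}, with $N\ge3$ and any $\kappa>0$. Let $G$ be the inverse of the Dirichlet operator $-\Delta$, and put
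$$
\X=L^2(\Omega)\times L^2(\Omega)\times H^1_0(\Omega).
$$
Let $\C$ be the set of triples $(u,v,w)\in\X$ such that $e^u\in L^1_{loc}(\Omega)$ and the function $y=u+w-Gv$ satisfies
\begin{equation}\label{super}
y\ge0\hbox{ a.e.},\qquad-\Delta y\ge\kappa e^u\hbox{ in }\mathcal D'(\Omega).
\end{equation}
The condition $y\ge0$ is the weak form of ``$u\ge0$ on $\partial\Omega$''. We write $\C_0$ for the part of $\C$ where $w=0$. It contains the feasible triple $(0,-\kappa,0)$.

\subsection{The closure of the feasible set}

\begin{theorem}\label{closure}
The set $\C$ is convex, and it is the closure in $\X$, strong or weak, of the set of feasible triples. It is even the closure of the set of feasible triples with $u\in C_c^\infty(\Omega)$. The closure of the set of feasible triples with $w=0$ is $\C_0$.
\end{theorem}

\begin{proof}
The differential inequality in \eqref{super} says that
$$
\kappa\int_\Omega e^u\zeta\,dx+\int_\Omega y\Delta\zeta\,dx\le0\quad\hbox{for all }0\le\zeta\in C_c^\infty(\Omega).
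$$
The left-hand side is convex on $\X$, and lower semicontinuous by Fatou's lemma. So $\C$ and $\C_0$ are convex and closed, hence weakly closed. For a feasible triple, $y\in H^1_0(\Omega)$ and $-\Delta y=\kappa e^u\ge0$. Thus $y\ge0$, and the triple belongs to $\C$.

Conversely, let $(u,v,w)\in\C$. Write $u=y+z$ with $z=Gv-w$. We approximate the triple strongly in four steps. The first three keep $w=0$ if this holds initially.

\emph{Step 1.} Replace $v$ by $\min(v,k)$ and $w$ by $\max(w,-k)$, and keep $y$. This does not increase $z$, so the new triple belongs to $\C$. It converges to the original one as $k\to\infty$. We may therefore assume that $v\le k$ and $w\ge-k$ for some $k>0$. Then $z$ is bounded above.

\emph{Step 2.} For $\epsilon\in(0,1)$ and $t\ge0$, put
$$
T(t)=-\log\left(\epsilon+(1-\epsilon)e^{-t}\right).
$$
This function is increasing and concave, $0\le T(t)\le\min(t,\log(1/\epsilon))$, and $T'(t)e^t=(1-\epsilon)e^{T(t)}$. If a subscript $r$ denotes mollification, then locally in $\Omega$
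$$
-\Delta T(y_r)\ge T'(y_r)(-\Delta y_r)\ge T'(y_r)(\kappa e^u)_r.
$$
Letting $r\to0$, we find
$$
-\Delta T(y)\ge f:=(1-\epsilon)\kappa e^{u^\epsilon},\qquad u^\epsilon:=T(y)+z,
$$
where $f$ is bounded. The function $S=T(y)-Gf$ is bounded and superharmonic. It is non-negative by the minimum principle, since $S\ge-Gf$ and $Gf$ vanishes continuously on $\partial\Omega$.

There are non-negative $\nu_j\in C_c^\infty(\Omega)$ with $0\le G\nu_j\le S$ and $G\nu_j\to S$ in $L^2(\Omega)$. Indeed, the superharmonic functions $\min(S,jG1)$ increase to $S$. They vanish on the boundary, so they are Green potentials of non-negative measures by the Riesz decomposition. Restrict these measures to large compact sets, and then mollify them with radial kernels of small support. Both operations approximate the potentials from below.

\emph{Step 3.} Choose $v_j,w_j\in C_c^\infty(\Omega)$ with $v_j\le k$, $w_j\ge-k$, $v_j\to v$ in $L^2(\Omega)$ and $w_j\to w$ in $H^1_0(\Omega)$. Take $w_j=0$ if $w=0$. Put
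$$
u_j=G(f+\nu_j+v_j)-w_j,\qquad V_j=v_j+f-\kappa e^{u_j}.
$$
The functions $u_j$ belong to $H^1_0(\Omega)\cap C^1(\overline\Omega)$, are uniformly bounded above, and converge to $u^\epsilon$ in $L^2(\Omega)$. Hence $V_j\to v-\epsilon\kappa e^{u^\epsilon}$ in $L^2(\Omega)$. By construction,
$$
-\Delta(u_j+w_j)=\kappa e^{u_j}+V_j+\nu_j.
$$
Theorem \ref{main}, applied to $(u_j,\nu_j)$, provides $U_j\ge u_j$ such that $\|U_j-u_j\|_{L^2}<1/j$ and $(U_j,V_j,w_j)$ is feasible. These triples converge to
$$
(u^\epsilon,\ v-\epsilon\kappa e^{u^\epsilon},\ w).
$$
As $\epsilon\to0$, $T(y)\to y$ in $L^2(\Omega)$, while $\epsilon e^{T(y)}\le1$ tends to zero a.e. Since $z$ is bounded above, the last triple converges to $(u,v,w)$.

\emph{Step 4.} It remains to approximate a feasible triple $(U,V,w)$, with $U$ bounded below, by feasible triples with states in $C_c^\infty(\Omega)$. The defect is $w=G(\kappa e^U+V)-U$. So it suffices to approximate $U$ in $H^1_0(\Omega)$ in such a way that the exponentials converge in $H^{-1}(\Omega)$.

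The truncations $\min(U,n)$ converge to $U$ in $H^1_0(\Omega)$. The functions $h_n=e^U-e^{\min(U,n)}$ tend to zero a.e., and $0\le h_n\le e^U$, where $e^U\in H^{-1}(\Omega)$ by \eqref{defect}. The squared $H^{-1}$ norm of a non-negative function $h$ is its Green energy $\iint G(x,\xi)h(x)h(\xi)\,dx\,d\xi$. Hence $h_n\to0$ in $H^{-1}(\Omega)$ by dominated convergence. Finally, a bounded function in $H^1_0(\Omega)$ is the limit in that space of a uniformly bounded sequence in $C_c^\infty(\Omega)$, whose exponentials converge in $L^2(\Omega)$.
\end{proof}

\subsection{Existence of optimal solutions}
By the \emph{convex problem} we mean the minimization of $I_\lambda$ over $\C$ if $\lambda<\infty$, and of $I_\infty$ over $\C_0$ if $\lambda=\infty$.

\begin{theorem}\label{existence}
Let $\lambda\in(0,\infty]$. The convex problem has a unique solution, and its value is $m_\lambda$. Every minimizing sequence of \eqref{problem} converges strongly in $\X$ to that solution. In particular, \eqref{problem} has at most one optimal triple, and it has one exactly when the solution of the convex problem is feasible.

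If $\kappa<\kappa'<\kappa^*$ and $\overline u=u_{\kappa'}$, then $m_\lambda=0$ for all $\lambda\in(0,\infty]$, and none of these infima is attained.
\end{theorem}

\begin{proof}
The cost is one half of the squared distance to $(\overline u,0,0)$ for an equivalent Hilbert norm on $\X$, or on its subspace $\{w=0\}$. A non-empty closed convex set has a unique nearest point, and minimizing sequences converge to it by the parallelogram law. The first part now follows from Theorem \ref{closure}. For the second, the triple $(u_{\kappa'},0,0)$ belongs to $\C_0$ and has zero cost, but it does not satisfy \eqref{defect}.
\end{proof}

\subsection{Optimality}
The classical optimality system of the exact problem consists of \eqref{law} and
\begin{equation}\label{adjoint}
-\Delta p-\kappa e^up=u-\overline u,\qquad p\in H^1_0(\Omega),\qquad\mu v+p=0.
\end{equation}
One sign condition has to be added to it, and the result then characterizes global optimality.

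\begin{theorem}\label{optimality}
For every $\lambda\in(0,\infty]$, the control of the solution of the convex problem is non-positive. If $(u,v,0)$ is feasible, $u$ is bounded above, and \eqref{adjoint} holds, then $(u,v,0)$ is optimal for the exact problem if and only if $v\le0$ a.e.
\end{theorem}

\begin{proof}
Replacing $v$ by $\min(v,0)$, with $u$ and $w$ unchanged, adds $Gv^+$ to $y$. It therefore preserves \eqref{super}, and it lowers the cost by $\frac\mu2\|v^+\|^2_{L^2}$. This proves the first assertion and, by Theorem \ref{existence}, the necessity of $v\le0$.

Sufficiency is the usual convexity argument. Suppose $v\le0$, so that $p\ge0$, and let $(U,V,0)$ be feasible. Approximating $p$ by non-negative test functions and using Fatou's lemma, we get
$$
\int_\Omega\nabla U\cdot\nabla p\,dx\ge\int_\Omega(\kappa e^U+V)p\,dx.
$$
For $(u,v)$ there is equality, because $e^u$ is bounded. Hence
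\begin{align*}
I_\infty[U,V,0]-I_\infty[u,v,0]&\ge\int_\Omega\left[(u-\overline u)(U-u)+\mu v(V-v)\right]dx\\
&=\int_\Omega\left[\nabla p\cdot\nabla(U-u)-\kappa e^up(U-u)-p(V-v)\right]dx\\
&\ge\kappa\int_\Omega p\left[e^U-e^u-e^u(U-u)\right]dx\ge0.\qedhere
\end{align*}
\end{proof}

\section{State constraints}
The rings need arbitrarily high values of $u$, and a fixed ceiling rules them out. For $M\ge0$, let $m_\lambda^M$ be the infimum in \eqref{problem} under the additional constraint $u\le M$.

\begin{proposition}\label{ceiling}
The infimum $m^M_\lambda$ is attained for every $\lambda\in(0,\infty]$, and $m^M_\lambda\to m^M_\infty$ as $\lambda\to\infty$. For finite $\lambda$, $m_\lambda^M\to m_\lambda$ as $M\to\infty$.
\end{proposition}

\begin{proof}
Consider a sequence of feasible triples with $u_j\le M$ that is bounded in $\X$. Then $u_j=G(\kappa e^{u_j}+v_j)-w_j$ is bounded in $H^1_0(\Omega)$. Along a subsequence the triples converge weakly, while $u_j$ and $e^{u_j}$ converge in $L^2(\Omega)$. The limit is feasible and complies with the constraint, so the direct method gives existence.

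The values $m^M_\lambda$ increase with $\lambda$ and do not exceed $m^M_\infty$. Hence the optimal defects tend to zero as $\lambda\to\infty$. A weak limit of optimal triples is then feasible, has $w=0$, and costs at most $\lim m^M_\lambda$. This proves the second assertion. The third is a consequence of the density of triples with smooth states in Theorem \ref{closure}.
\end{proof}

We call
$$
m_{cl}=\lim_{M\to\infty}m^M_\infty
$$
the \emph{classical value}. It is the infimum of the exact problem over states that are bounded above.

\section{Asymptotic behavior as $\lambda\to\infty$}
Let $(\tilde u,\tilde v,0)$ be the solution of the convex problem for $\lambda=\infty$.

\begin{theorem}\label{limit}
Let $N\ge3$.
\begin{enumerate}
\item As $\lambda\to\infty$, $m_\lambda\to m_\infty$. If feasible triples $(u^\lambda,v^\lambda,w^\lambda)$ satisfy $I_\lambda[u^\lambda,v^\lambda,w^\lambda]-m_\lambda\to0$, then
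$$
u^\lambda\to\tilde u\hbox{ and }v^\lambda\to\tilde v\hbox{ in }L^2(\Omega),\qquad\lambda\|\nabla w^\lambda\|^2_{L^2}\to0.
$$
\item If $\Omega$ is star-shaped and $(\tilde u,\tilde v,0)$ is not feasible, then
\begin{equation}\label{gap}
\lim_{\lambda\to\infty}\lim_{M\to\infty}m^M_\lambda=m_\infty<m_{cl}=\lim_{M\to\infty}\lim_{\lambda\to\infty}m^M_\lambda.
\end{equation}
\item If $\Omega$ is star-shaped and $\kappa<\kappa^*$, then for every $\mu>0$ the targets for which \eqref{gap} holds form a non-empty open subset of $L^2(\Omega)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The values $m_\lambda$ increase with $\lambda$ and do not exceed $m_\infty$. So the triples are bounded in $\X$, and $w^\lambda\to0$. Every weak limit point belongs to $\C_0$, and its cost is at most $\lim m_\lambda\le m_\infty$. By Theorem \ref{existence} it is $(\tilde u,\tilde v,0)$, and $\lim m_\lambda=m_\infty$. It follows that
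$$
\|u^\lambda-\overline u\|_{L^2}^2+\mu\|v^\lambda\|_{L^2}^2\to\|\tilde u-\overline u\|_{L^2}^2+\mu\|\tilde v\|_{L^2}^2,\qquad\lambda\|\nabla w^\lambda\|^2_{L^2}\to0,
$$
and the convergence is strong.

(2) The two equalities come from (1) and Proposition \ref{ceiling}. Suppose that $\Omega$ is star-shaped with respect to the origin, and let $(u,v,0)$ be feasible with $u$ bounded above. Then $u\in H^2(\Omega)$. Multiplying \eqref{law} by $x\cdot\nabla u$ gives Pohozaev's identity
$$
\frac{N-2}2\int_\Omega|\nabla u|^2dx+\frac12\int_{\partial\Omega}(x\cdot n)|\nabla u|^2dS=N\kappa\int_\Omega(e^u-1)\,dx-\int_\Omega v\,x\cdot\nabla u\,dx,
$$
in which the boundary term is non-negative. Multiplying by $u$ gives
$$
\kappa\int_\Omega ue^u\,dx=\int_\Omega(|\nabla u|^2-uv)\,dx.
$$
For every $\eta>0$ there is $C_\eta$ with $e^t\le\eta te^t+C_\eta$ on $\R$. With $\eta$ small, the two identities and the inequalities of Poincar\'e and Young yield
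\begin{equation}\label{entropy}
\int_\Omega\left(|\nabla u|^2+u^+e^u\right)dx\le C\left(1+\|v\|^2_{L^2}\right),
\end{equation}
where $C$ does not depend on the upper bound of $u$.

If $m_{cl}=m_\infty$, there is a minimizing sequence $(u_j,v_j,0)$ of this kind. It converges to $(\tilde u,\tilde v,0)$ by Theorem \ref{existence}. By \eqref{entropy}, $\{u_j\}$ is bounded in $H^1_0(\Omega)$ and $\{e^{u_j}\}$ is uniformly integrable. Then $\tilde u\in H^1_0(\Omega)$ and $e^{u_j}\to e^{\tilde u}$ in $L^1(\Omega)$, so the limit is feasible. This contradicts the hypothesis.

(3) By (2) and Theorem \ref{existence}, \eqref{gap} holds for $\overline u=u_{\kappa'}$ with $\kappa<\kappa'<\kappa^*$. Both $\sqrt{2m_\infty}$ and $\sqrt{2m_{cl}}$ are distances from $(\overline u,0,0)$ to fixed sets. They are therefore continuous in $\overline u$, and the strict inequality defines an open set.
\end{proof}

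We finish by checking that the rings have no planar substitute in the interior of the domain. The argument is that of Brezis and Merle \cite{brezismerle}. We use their Theorem 1: if $Y$ is the Green potential of $f\in L^1(D)$ in a disc $D$, and $0<\eta<4\pi$, then the integral of $\exp((4\pi-\eta)|Y|/\|f\|_{L^1})$ over $D$ is bounded in terms of $\eta$ and $D$ only.

\begin{proposition}\label{plane}
Let $N=2$. If $(u_j,v_j,w_j)$ are feasible, $(u_j,v_j)\rightharpoonup(u,v)$ in $L^2(\Omega)^2$, and $w_j\to0$ in $H^1_0(\Omega)$, then $-\Delta u=\kappa e^u+v$ in $\mathcal D'(\Omega)$.
\end{proposition}

\begin{proof}
We have $Gv_j\to Gv$ uniformly. The non-negative superharmonic functions $y_j=u_j+w_j-Gv_j$ converge weakly to $y=u-Gv$, hence also in $L^1_{loc}(\Omega)$. The functions $f_j=\kappa e^{u_j}=-\Delta y_j$ converge as Radon measures to $\omega=-\Delta y$. Along a subsequence $u_j\to u$ a.e., and Fatou's lemma gives $e^y\in L^1_{loc}(\Omega)$.

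Near any point $x_0\in\Omega$,
$$
y(x)\ge\frac{\omega(\{x_0\})}{2\pi}\log\frac1{|x-x_0|}-C,
$$
so that $\omega(\{x_0\})<4\pi$. There is then a disc $D\Subset\Omega$, centered at $x_0$, with $\limsup\int_Df_j\,dx<4\pi$. In $D$, split $y_j$ into the Green potential of $f_j$ and a harmonic function. The harmonic part lies between $0$ and $y_j$, so it is locally bounded, uniformly in $j$. By the quoted inequality, $e^{y_j}$ is bounded in $L^r$ near $x_0$, for some $r>1$ and all large $j$. By Trudinger's inequality, $e^{-w_j}$ is bounded in every $L^s(\Omega)$ with $s<\infty$. Thus $f_j=\kappa e^{y_j-w_j+Gv_j}$ is uniformly integrable near $x_0$, and $\omega=\kappa e^u$ there.
\end{proof}

This proposition says nothing about the boundary values of the limit. Theorem \ref{main} also leaves open the case of supercritical powers, because its energy estimate uses that the height of a ring is only logarithmic in its size.

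\end{document}
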